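# A Complexity Dichotomy for Multi-Object Tracking with Finite Splitting and Merging Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-object tracking (MOT) with splitting and merging can be posed as finding a maximum-weight subgraph in which every used node has its indegree in a set $I$ and its outdegree in a set $O$. One-to-one tracking is a flow problem, whereas allowing objects to split in two makes it NP-hard. Here, we ask which degree restrictions admit efficient global optimization. We answer this for every finite collection of finite restrictions, on tracking graphs that may have parallel edges at the source and sink. The problem is either solvable in polynomial time or APX-hard, and a simple test on the sets decides which. Some of the tractable restrictions cannot be expressed by gadgets from the tractable general factor problem. We solve them with a new blossom algorithm, which also accepts any mixture of rewards and costs.

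## 1 INTRODUCTION

A tracking algorithm links detections across the frames of a movie. If each object has one predecessor and one successor, an optimal set of links can be found by network flow [Wang et al., 2019]. Many objects behave differently: cells divide [Magnusson et al., 2015], droplets fuse, and bodies break into fragments.

Mihaylova et al. [2026] captured such events in one problem, *many-to-many MOT* (M2M-MOT), by giving each node a set $I$ of allowed indegrees and a set $O$ of allowed outdegrees. They noted that $I=O=\{1\}$ is tractable, proved that adding nodes with $O=\{1,2\}$ gives an NP-hard problem, and turned to Max-SAT solvers. This leaves open where the boundary lies. For which rules is combinatorial search unavoidable?

The closest earlier results concern the *general factor problem*, in which each node of an undirected graph has a single set of allowed degrees. That problem becomes NP-hard when a set may skip two consecutive values [Lovász, 1972], and is polynomial otherwise [Cornuéjols, 1988]. The weighted version was solved by Dudycz and Paluch [2018] and Kobayashi [2023], and strongly polynomial reductions appeared recently [arXiv:2612.45404]. For more general node constraints, Feder [2001] linked tractability to delta-matroids, and Kazda et al. [2019] solved the unweighted problem for a large class of them.

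Tracking differs from general factors because a node may be left unused, which couples its two degrees. Consider $I=\{0,1\}$ and $O=\{1,3\}$: an object that may be new, and that either continues or breaks into three. Its outdegree may be 0 only if its indegree is 0 too. We know of no earlier weighted algorithm that covers this rule.

Our contributions are the following:

1. We classify M2M-MOT as polynomial or APX-hard for every finite collection of finite degree restrictions, allowing parallel edges at the source and sink (Theorem 2).
2. We give a polynomial-time algorithm for the tractable side, with arbitrary rational weights (Theorem 3). This is the main technical result.
3. We show that the rule above cannot be simulated by any gadget built from tractable general factor constraints (Proposition 1).

After collecting some background, we define the problem (Section 3), state the dichotomy and prove its hardness part (Section 4), and develop the algorithm (Section 5).

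## 2 BACKGROUND

**General factors.** A set $K\subseteq\mathbb N$ has a *long gap* if two successive elements of $K$ differ by at least 3. Given an undirected multigraph and a set $K_v$ for each node $v$, a *factor* is a set of edges in which each $v$ has its degree in $K_v$.

**Theorem 1** (Cornuéjols, 1988; Dudycz and Paluch, 2018; Kobayashi, 2023)**.** *If no $K_v$ has a long gap, then for any rational edge costs one can find a minimum-cost factor, or decide that no factor exists, in polynomial time.*

**Exchange properties.** A set $M\subseteq\{0,1\}^P$ is a *delta-matroid* if the following holds for all $X,Y\in M$ and every coordinate $e$ where they differ. Toggling $e$ in $X$, together with at most one other coordinate where they differ, gives a member of $M$. The *indicator* of $M$ is 0 on $M$ and $\infty$ elsewhere.

We call $\phi:\{0,1\}^P\to\mathbb Q\cup\{\infty\}$ *short* if, whenever $\ell$ is linear and $\phi+\ell$ has exactly two minimizers of finite value, they differ in at most two coordinates. This is the Boolean case of the valuated jump systems of [arXiv:2612.45404]. We write $|X|$ for the number of ones in $X$.

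**Lemma 1.** *(i) The indicators of the following sets are short:*

- *$\{X: |X|\in K\}$, where $K$ has no long gap;*
- *$\{(X,\zeta)\in\{0,1\}^d\times\{0,1\}: |X|\in A, \text{ or } |X|=d \text{ and } \zeta=1\}$, where $A$ has no long gap, $\min A=0$ and $\max A=d-1$.*

*(ii) Shortness is preserved by adding a linear function, negating or fixing a coordinate, summing functions of disjoint sets of coordinates, and gluing two coordinates, that is, forming $\psi(X)=\min_a\phi(X,a,a)$.*

The proof is in Appendix A.

## 3 PROBLEM DEFINITION

A *type* is a pair $(I,O)$ of nonempty subsets of $\mathbb N$. Its *mirror image* is $(O,I)$, which corresponds to reversing time. Since a node may be unused, its possible degree pairs are

$$R(I,O)=\{(0,0)\}\cup(I\times O).$$

**Definition 1** (Many-To-Many MOT)**.** *An instance consists of a directed acyclic graph with a source $s$, a sink $t$, rational edge weights $w$, and a type for every other node. A solution is an edge set in which every node of type $(I,O)$ has $(\deg^-,\deg^+)\in R(I,O)$. The goal is to maximize the total weight. M2M-MOT($\Gamma$) is the restriction to types from the set $\Gamma$.*

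Unlike Mihaylova et al. [2026], we permit negative weights, although our hardness result does not use them. We also permit parallel edges out of $s$ and into $t$. If $\Gamma$ contains the one-to-one type $(\{1\},\{1\})$, these edges can be subdivided, so our classification then holds for simple graphs too.

**Definition 2** (Tame Type)**.** *A type $(I,O)$ is* tame *if*

1. *neither $I$ nor $O$ has a long gap;*
2. *$0\notin O$ implies $\max I+\min O\le 2$; and*
3. *$0\notin I$ implies $\max O+\min I\le 2$.*

Suppose that a tame type has $0\notin O$. If $I=\{0\}$, then adding 0 to $O$ leaves $R(I,O)$ unchanged and creates no long gap. Otherwise $\max I=\min O=1$, and $I=\{1\}$ forces $O=\{1\}$. So, up to mirror images, there are three kinds of tame types, all without long gaps:

- **(T1)** $0\in I$ and $0\in O$;
- **(T2)** $I=O=\{1\}$;
- **(T3)** $I=\{0,1\}$ and $\min O=1$.

We call $\Gamma$ *one-sided* if all its types have $I=\{0\}$, or all have $O=\{0\}$.

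## 4 THEORETICAL RESULTS

**Theorem 2.** *Let $\Gamma$ be a finite set of types consisting of finite sets. If $\Gamma$ is one-sided or all its types are tame, then M2M-MOT($\Gamma$) is solvable in polynomial time. Otherwise it is APX-hard, and hence NP-hard, even with three layers of nodes and nonnegative integer weights bounded by a constant.*

**Theorem 3.** *M2M-MOT with arbitrary rational weights is solvable in polynomial time whenever every node has a tame type. The types may be part of the input.*

In most applications an object can always simply continue. The criterion then has a direct meaning.

**Corollary 1.** *Assume P $\ne$ NP. Let $\Gamma$ be as in Theorem 2, with $1\in I\cap O$ for all its types. Then M2M-MOT($\Gamma$) is polynomial if and only if no set has a long gap, every type that can split can also appear ($\max O\ge2\Rightarrow 0\in I$), and every type that can merge can also vanish ($\max I\ge2\Rightarrow 0\in O$).*

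Types (T1) and (T2) reduce directly to Theorem 1. The next statement, proved in Appendix B, shows why (T3) needs more.

**Proposition 1.** *No general factor instance without long gaps and with four dangling edges admits, on these edges, exactly the patterns of a node of type $(\{0,1\},\{1,3\})$ with one incoming and three outgoing edges.*

For hardness, we use the weights to turn a type that is not tame into an all-or-nothing choice.

**Lemma 2.** *If a finite type is not tame, then $R(I,O)$ contains points $p\le q$ with $\|q-p\|_1\ge3$, and there is an integer linear form $\ell$ with $\ell(q-p)=0$ and $\ell(u-p)\le-1$ for every other point $u\in R(I,O)$ with $p\le u\le q$.*

*Proof.* By symmetry, we may assume that condition 1 fails for $I$ or that condition 2 fails. If $a<b$ bound a long gap of $I$, take $p=(a,o)$ and $q=(b,o)$ for any $o\in O$. No other point lies between them, so $\ell=0$ works.

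If condition 2 fails, take $p=(0,0)$ and $q=(\max I,\min O)$. The other points between them are $(i,\min O)$ with $i<\max I$. So $\ell(i,o)=i\cdot\min O-o\cdot\max I$ works. □

*Proof of Theorem 2.* If $\Gamma$ is one-sided, only edges at $s$ or $t$ can be used, and each node is optimized separately. The tame case is Theorem 3.

In the remaining case we reduce from maximum three-dimensional matching with every element in at most three triples, which is APX-hard [Kann, 1991]. Apply Lemma 2 to a type of $\Gamma$ that is not tame. Write $p=(p_1,p_2)$ and $q-p=(a,b)$.

For each triple, create a node of this type. It has $p_1$ edges from $s$ and $p_2$ edges to $t$, each of weight $M$. It also has $a$ incoming and $b$ outgoing *optional* edges, numbered in the same way for all triples. An optional edge has weight $M$ plus a *bonus*. The bonus is $2\ell(1,0)$ for incoming edges and $2\ell(0,1)$ for outgoing edges, increased by 1 on edge number 1. Let $W$ be the sum of the absolute bonuses at one triple, and set $M=3W$.

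The optional edges end at *choice nodes*. There is one choice node per element, shared by the corresponding edges numbered 1, 2 or 3 of the triples containing it. Every further optional edge has a private choice node.

A choice node that receives optional edges gets a type $(I',O')\in\Gamma$ with $m=\max I'\ge1$. Such a type exists because $\Gamma$ is not one-sided. The node has $m-1$ edges from $s$ of weight $2M$, one spare edge from $s$ of weight $M$, and $\min O'$ edges to $t$ of weight 0. Choice nodes that emit optional edges are built symmetrically. The graph has three layers and no negative weights.

Call a triple node *normal* if it uses all its edges at $s$ and $t$. Call a choice node normal if it uses all its edges of weight $2M$ and exactly one spare or optional edge. Set the bonuses aside and charge each optional edge to its choice node. Then every node attains its maximum weight when it is normal, and falls short by at least $M$ otherwise. Let $C$ be the sum of these maxima.

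By Lemma 2, a normal triple node has total bonus 1 if it uses all its optional edges, and at most 0 otherwise.

$\Rightarrow$ A matching of size $k$ gives a solution of weight $C+k$, in which all nodes are normal.

$\Leftarrow$ Take a solution of weight $C+k$. Discard every triple whose node is abnormal or adjacent to an abnormal choice node. Each abnormal node accounts for at most three discarded triples, with total bonus at most $3W=M$. So at least $k$ remaining triples use all their optional edges. They form a matching.

For $N$ triples, $C=O(N)$ and a maximum matching has size at least $N/7$. This is therefore an L-reduction. □

## 5 TRACKING WITH TAME TYPES

We now prove Theorem 3. The search follows the primal–dual method of Edmonds [1965]. The new difficulty is that a type (T3) node can make a blossom expensive to leave through one particular edge. Finding that expense appears to be an instance of the very problem we are solving. Section 5.3 shows that Theorem 1 computes it whenever it matters.

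### 5.1 SELECTORS AND COUNTERS

**Definition 3** (Network)**.** *A network is an undirected loopless multigraph with edge costs $c_e\ge0$. A solution turns each edge on or off, subject to three kinds of nodes.*

- *A* selector *has exactly one edge on.*
- *A* plain counter *has $d$ ordinary edges and a set $A$ without long gaps, with $\min A=0$ and $\max A=d$. Its* count, *the number of ordinary edges that are on, must lie in $A$.*
- *A* guarded counter *is similar, but has $\max A=d-1$ and one extra edge $g$, its* guard. *The count must lie in $A$ if $g$ is off, and must equal $d$ if $g$ is on.*

*Different guards lead to different selectors. The selector of each guard also has a* bypass *edge $\beta$, leading to a plain counter with $d=1$. Guards and bypasses have cost 0.*

A *hole* of a counter is a number in $\{0,\dots,d\}\setminus A$. All neighbours of a hole within $\{0,\dots,d\}$ belong to $A$.

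**Lemma 3.** *M2M-MOT with tame types reduces in polynomial time to finding a minimum-cost solution of a network that has a solution.*

*Proof.* First discard all allowed degrees greater than the number of edges. Treat $s$ and $t$ as (T1) nodes allowing every degree.

For each side (in or out) of a node, with degree set $K$, create $d=\max K$ selectors called *slots*. For each tracking edge $e$, create two selectors joined by an edge of cost $\max(w(e),0)$, which is on when $e$ is unused. Join the first to all out-slots of the tail at cost $\max(-w(e),0)$. Join the second to all in-slots of the head. These and all remaining edges have cost 0.

- For (T1), join the slots of each side with $d\ge1$ to a plain counter with $A=\{d-k:k\in K\}$. It counts the unused slots.
- For (T2), join the in-slot to the out-slot.
- For (T3), join the out-slots to a guarded counter with $A=\{d-k:k\in O\}$. Its guard leads to the in-slot, which gets a bypass.

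In the last case, the in-slot chooses between an incoming edge, the bypass and the guard. These give the degree pairs $\{1\}\times O$, $\{0\}\times O$ and $(0,0)$, respectively. Mirror images are handled symmetrically.

Network solutions thus encode exactly the tracking solutions, including the empty one. Their cost is a constant minus the tracking weight. □

**Shadows.** Next to each guard $g$ we place a parallel edge $g'$, its *shadow*. At the selector it is an edge like any other. At the counter, $g'$ may be on only if $g$ is off, and it then requires that the count minus 1 lie in $A$. Shadows never appear in the output. They are useful because Theorem 1 can handle a counter that has a shadow in place of its guard.

### 5.2 BLOSSOMS AND PRICES

The algorithm maintains an assignment $x$ of 0 or 1 to the edges. Initially all edges are off, and each selector is satisfied by a temporary *stub*, an edge with only one end. A stub is deleted as soon as it is turned off.

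The nodes are partitioned into *clusters*. An edge is *internal* to a cluster $S$ if it has two ends in $S$, and is a *port* if it has one. A *local solution* $y$ assigns values to these edges so that all nodes of $S$ are satisfied. Each cluster carries an affine *slack*

$$L_S(y)=\sum_{e\text{ internal}}c_ey_e+\sum_{e\text{ port}}\lambda_{S,e}\,y_e+\text{const},$$

where the $\lambda_{S,e}$ are *prices*. Shadows receive a cost when they become internal. A non-shadow edge between clusters $S$ and $T$ has reduced cost $r_e=c_e-\lambda_{S,e}-\lambda_{T,e}$. It is *tight* if $r_e=0$.

A cluster is either a single *free* counter, with all prices and slack zero, or a *blossom*. Each port of a blossom has a *default* value. The default is 0 for guards, shadows and ports at selectors. All ports of a blossom are *active*, except that a guard may be *dormant* at the end containing its counter. The guard of a free counter is dormant.

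We say that $y$ *flips* an active port if it differs there from the default. Let $\mathrm{fl}_S(y)$ be the number of flipped ports. A blossom starts at *age* 0, and increasing its age by $\varepsilon$ changes its prices and constant so that

$$L_S(y)\ \leftarrow\ L_S(y)+\varepsilon\,(\mathrm{fl}_S(y)-1). \tag{1}$$

A dormant guard may be *activated* at some age. Decreasing the age retraces this history, including the activations. Only selectors may have negative age.

A *witness* for an active port is a local solution of slack 0 that flips only this port and has all dormant ports off. We maintain three invariants.

- **(I1)** The assignment $x$ has all shadows and dormant ports off. On each cluster it is a local solution of slack 0, and it flips at most one port of each blossom cluster. Every non-shadow edge between clusters has $\rho_e:=r_e(1-2x_e)\ge0$.
- **(I2)** Every local solution of a blossom has nonnegative slack, at all ages up to the current one.
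- **(I3)** For every active port other than a shadow, we store a witness with no shadow on. For every active port other than a guard, we store a witness with no guard on.

Blossoms are created in three ways.

**(B1)** Each selector is a blossom from the start, with slack and prices zero.

**(B2)** Suppose that toggling an ordinary edge $e$ would move a free counter to a hole. We can make the counter a blossom whose defaults are $x$ with $e$ toggled. Its slack and prices are zero, and its guard, if any, is dormant.

**(B3)** Suppose that blossoms $C_0,\dots,C_k$ are joined in a cycle by tight edges that are active at both ends. Suppose also that $x$ flips one port of each: a cycle edge for $C_1,\dots,C_k$, and a port of the union $S$ for $C_0$. We can make $S$ a blossom. Its ports keep their prices, defaults and status, and

$$L_S(y)=\sum_iL_{C_i}(y)+\sum_{e\text{ newly internal}}r_e(y_e-x_e). \tag{2}$$

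Here a newly internal shadow $g'$ gets the cost that makes its reduced cost equal to $r_g$. The children $C_i$ are stored unchanged, so the blossoms inside $S$ form a nested family.

We record some consequences for a guard $g$ that runs between two clusters. Write $\lambda_g$ and $\lambda_{g'}$ for prices at the counter's end. By (1), $\lambda_g\ge0$, with equality while $g$ is dormant. Once $g$ is active, $\lambda_{g'}-\lambda_g$ stays constant. At the selector's end, $g$, $g'$ and $\beta$ have equal prices. The far end of $\beta$ has no hole, so it is always free. Hence

$$r_g=r_\beta-\lambda_g, \tag{3}$$

and the cost given to $g'$ in (B3) is $\lambda_{g'}-\lambda_g$.

**Lemma 4.** *Creating a blossom preserves the invariants.*

*Proof.* This is clear for (B1). For (B2), flipping one ordinary edge or the shadow gives a local solution, because the neighbours of a hole lie in $A$.

For (B3), all terms of (2) are nonnegative. For a shadow this needs $r_g\ge0$. If $x_g=0$, it follows from (I1). If $x_g=1$, then $g$ is flipped at its selector, so it lies on the cycle and is tight.

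For each $j$, there is an assignment $\xi^j$ to the cycle edges under which $C_j$ flips none of them and every other child flips exactly one. For $j=0$, take $x$. Otherwise, toggle the arc of the cycle from $C_0$ to $C_j$ that ends in the flipped port of $C_j$.

To build a witness for a port at $C_j$, use $\xi^j$, keep $x$ on the other newly internal edges, and fill each child with the appropriate witness. For a witness without guards, replace each guard that is on in $\xi^j$ by its shadow. All terms of (2) then vanish. □

### 5.3 OPTIMIZING INSIDE A BLOSSOM

Call a local solution *closed* if it flips no port. It may still have dormant guards on. By (1), only closed solutions lose slack as a blossom ages, so these are the ones we must monitor.

For a blossom cluster $S$, let $b_S$ be the minimum of $r_\beta$ over the bypasses of its internal guards, or $\infty$ if there are none. The next lemma says that, below this threshold, guards and shadows are interchangeable.

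**Lemma 5.** *Let $y$ be closed with $L_S(y)<b_S$. In polynomial time, $y$ can be transformed into a closed solution with no internal guard on, and also into one with no shadow on. Neither transformation increases the slack or turns on a port.*

*Proof.* Consider the blossoms inside $S$ in which $y$ flips exactly one port, and let $\mathcal C$ consist of the maximal ones. They are disjoint. Call an internal guard $g$ of $S$ *used* if $g$ or $g'$ is on. Call it *covered* if its counter lies in a member of $\mathcal C$ for which $g$ is an internal edge or an active port. We claim that every used guard is covered.

Suppose not. For a used, uncovered guard $g$, let $D$ be the largest blossom containing its counter but not its selector. We first find such a guard with

$$L_D(y)\ge\lambda_{D,g}. \tag{4}$$

If one of these guards is dormant in its blossom $D$, then (4) holds by (I2). Otherwise each was activated in some blossom. Choose $g$ so that this blossom $D_0$ is maximal under inclusion and, subject to that, the activation age is greatest. Let $D_0\subset\dots\subset D_k=D$ be the chain of blossoms from $D_0$ to $D$.

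No member of $\mathcal C$ contains any $D_i$, since it would cover $g$. Thus in each $D_i$, besides $g$ or $g'$, the solution $y$ flips a second port $u$.

Suppose that $u$ was activated in $D_i$ itself. Then $u$ is a guard that is on, and it is internal to $S$ because $y$ is closed. It is also uncovered, since a member of $\mathcal C$ covering it would contain $D_i$. By the choice of $g$, we get $i=0$, and $u$ was activated no later than $g$.

So, from the activation of $g$ onwards, $y$ flips at least two ports throughout the history of the chain. By (1), its slack grows at least as fast as $\lambda_g$. By (2), passing to a parent does not decrease it. At the activation the slack was nonnegative and $\lambda_g=0$. This proves (4).

The guard $g$ becomes internal when the parent of $D$ is created. At that moment $x_g=0$ or $r_g=0$, so $g$ and $g'$ together contribute $r_g$ to (2). By (3) and (4), the slack of $y$ in the parent is at least $\lambda_g+r_g=r_\beta$.

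From then on, $\beta$ is an active port with default 0 of every enclosing blossom. Aging lowers $r_\beta$ at rate exactly 1, and lowers the slack at rate at most 1. Passing to a parent preserves $r_\beta$ and does not lower the slack. Hence $L_S(y)\ge r_\beta\ge b_S$, a contradiction. The claim follows.

Now replace $y$ inside each $C\in\mathcal C$ by a witness for its flipped port, choosing witnesses without guards or without shadows as desired. Where the flipped port is a guard or shadow, use whichever of the two is desired, at both ends. The witnesses exist by (I3), because every used guard is covered.

The only other ports of $C$ that can change are dormant guards that were on. By the claim, these are ports of $S$. They are dormant there too, so they have price 0 and can be turned off.

Finally, $L_S-\sum_{C\in\mathcal C}L_C$ does not depend on edges internal to members of $\mathcal C$. It gives equal coefficients to an exchanged guard and its shadow, since $\lambda_{g'}-\lambda_g$ is constant after activation. So this difference is unchanged, while each $L_C$ drops to 0. □

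Let $\theta_S$ be the minimum slack of a closed solution with no internal guard on, or $\infty$ if there is none.

**Lemma 6.** *The value $\theta_S$ can be computed in polynomial time, and every closed solution has slack at least $\min(\theta_S,b_S)$. If $x$ flips a port of $S$ and $\theta_S=0<b_S$, we can find in polynomial time a closed solution of slack 0 with no shadow on and at most one dormant port on.*

*Proof.* Delete the internal guards and fix the active ports at their defaults. A counter with a dormant guard port then has allowed counts $A\cup\{d\}$. A counter with a shadow requires that its count plus $1-y_{g'}$ lie in $A+1$, and we obtain $1-y_{g'}$ by subdividing $g'$ with a selector. No set has a long gap, so Theorem 1 computes $\theta_S$. The lower bound follows from Lemma 5.

For the last statement, let $f$ be the port flipped by $x$, or its shadow if that port is a guard. Release $f$ in the instance above. For each dormant port $u$, add a variable $\zeta_u$ and require $y_u\le\zeta_u$. Let $\phi(y_f,\zeta)$ be the minimum slack.

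Every node constraint is one of those in Lemma 1(i), up to negated and fixed coordinates. So $\phi$ is short by Lemma 1(ii). Its minimum is 0 by (I2) and (I3), and is attained with $f$ flipped and $\zeta=0$. Since $\theta_S=0$, it is also attained with $f$ at its default and $\zeta$ supported on some inclusion-minimal set $U$.

Fix $\zeta=0$ outside $U$, and add a small positive multiple of $|\zeta|+|U|\cdot[f\text{ flipped}]$. Exactly these two minimizers remain. They differ in $|U|+1$ coordinates, so $|U|\le1$. We find a corresponding solution by trying every such $U$ with Theorem 1, and remove its shadows with Lemma 5. □

### 5.4 THE SEARCH

Each phase picks a stub and grows a tree of blossom clusters joined by tight edges. The root is entered through the stub, and every other blossom through its parent edge. In each tree blossom, $x$ flips exactly one port.

A tree blossom is *outer* if its entering port is the flipped one. Its *exits* are then all its other active ports except shadows. Otherwise it is *inner*, and its only exit is the flipped port. Children are attached at exits.

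We repeatedly apply the first of the following rules that is applicable.

1. **Augment.** Suppose that an exit $e$ is a stub, or is tight and leads to one of the following:
   - an active port of a blossom on which $x$ is closed;
   - an ordinary edge of a free counter whose count stays in $A$ when $e$ is toggled.

   Toggle $e$ and the tree path leading to it, including the root stub. Each affected blossom now flips one port. Fill it with the shadow-free witness for that port, and end the phase.

2. **Grow.** Suppose that a tight exit leads to a cluster outside the tree and is not dormant there. Attach that cluster, first applying (B2) if it is a free counter.

3. **Shrink.** Suppose that a tight edge is an exit at both ends. It closes a cycle in the tree. The top blossom of this cycle has two exits, so it is outer and can serve as $C_0$. Apply (B3). The new blossom is outer.

4. **Close or activate.** Suppose that an outer blossom $S$ has $\theta_S=0$. Take the solution from Lemma 6. If it has a dormant guard on, activate that guard and store the solution as its witness. Otherwise, toggle the tree path from the root stub to $S$, install the solution in $S$ and witnesses along the path, and end the phase.

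5. **Deactivate or expand.** Suppose that an inner blossom is at the age at which it activated a guard. Make that guard dormant again. Otherwise, suppose that an inner blossom of kind (B2) or (B3) has age 0. Expand it as described below.

6. **Change prices.** Increase the ages of all outer blossoms, and decrease those of all inner blossoms, at unit rate until another rule applies.

*Proof of Theorem 3.* We check that the rules are well defined and preserve the invariants. We then prove optimality and bound the running time.

**Bypasses.** The far end of a bypass is never in the tree. So every bypass at an outer blossom is off and is an exit. If it is tight, rule 1 applies. In particular, $b_S>0$ in rule 4, as Lemma 6 requires.

**Deactivation.** Suppose that rules 1–3 do not apply. Let $g$ be an active guard port with $\lambda_g=0$ whose counter lies in an inner blossom. We show that $g$ is neither the entering port nor the flipped port. By (3), $r_g=r_\beta$.

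If $g$ is the entering port, it is off and tight, and the parent blossom is outer. Then $\beta$ triggers rule 1, a contradiction.

If $g$ is the flipped port, it is on and $\beta$ is off. So (I1) gives $r_g\le0\le r_\beta$, and both edges are tight. Since rules 2 and 3 do not apply, the selector's cluster is in the tree and $g$ is not an exit there. As $g$ is flipped there, that cluster is outer, and $\beta$ again triggers rule 1.

Deactivation therefore affects neither $x$ nor the tree.

**Expansion.** Consider a (B3) blossom with entering port at child $C_i$ and flipped port at child $C_j$. Reset $x$ inside it to the witness built from $\xi^j$ in Lemma 4, and make the children clusters again. The cycle edges are tight. The other edges between children have the values and reduced costs they had at creation. So (I1) holds.

The edges on which $\xi^i$ and $\xi^j$ differ form a path from $C_i$ to $C_j$, which is empty if $i=j$. This path replaces the blossom in the tree. At each child on it, exactly one of the entering and leaving edges is flipped, so the tree remains valid.

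For a (B2) blossom, both the entering and the flipped port are ordinary, by the previous paragraph on deactivation. We make the counter free. If toggling the entering edge keeps its count in $A$, we augment. Otherwise we apply (B2) to that edge. The new blossom is outer and keeps the old subtree.

**Price changes.** By (1), each exit lowers $\rho_e$ at unit rate, and each other active port of a tree blossom raises it at unit rate. Tree edges thus stay tight. An edge whose $\rho_e$ falls triggers one of rules 1–3 on reaching 0. This includes a dormant guard that is an exit at its selector, since then $\rho_g=r_\beta$.

Inner blossoms only retrace their history. An outer blossom $S$ ages by at most $\min(\theta_S,b_S)$ before rule 1 or 4 applies, so Lemma 6 gives (I2). Witnesses, and $x$ on tree blossoms, flip exactly one port and keep slack 0.

**Optimality.** For every solution $y$ of the original network, (I1) and (I2) give

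$$c(y)-c(x)=\sum_SL_S(y)+\sum_er_e(y_e-x_e)+\sum_{\text{stubs }f}\lambda_f\ \ge\ \sum_{\text{stubs }f}\lambda_f .$$

Here $S$ ranges over clusters and $e$ over the non-shadow edges between them. Rule 6 raises the price of the root stub and changes no other stub price. Since a solution $y$ exists, rule 6 always stops. When no stubs remain, the same inequality shows that $x$ is optimal.

**Running time.** Let the network have $N$ nodes. Each phase removes a stub, so there are at most $N$ phases.

Within a phase, a node in an outer blossom stays in an outer blossom, and all newly created blossoms are outer. Thus only the $O(N)$ blossoms present at the start can be expanded, and only $O(N)$ are created. Each cluster joins the tree at most once. Each guard is deactivated at most once and activated at most once. Rule 6 is always followed by another rule. A phase therefore has $O(N)$ steps, each making polynomially many calls to Theorem 1.

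Each price change is an integer combination of current numbers with polynomially bounded coefficients, or half of such a combination. So all numbers keep polynomial bit length. Together with Lemma 3, this proves the theorem. □

## 6 DISCUSSION AND CONCLUSIONS

We have determined which finite splitting and merging rules admit efficient globally optimal tracking, assuming P $\ne$ NP. Corollary 1 identifies the cause of hardness in common models. If an object can continue or split in two, the rule is hard when the object must also have a predecessor, and tractable when it may instead appear freely.

This bears on the experiments of Mihaylova et al. [2026]. Their graphs for dividing cells join every detection to $s$ and $t$ at weight 0. Removing these edges leaves nodes of the tame type $(\{0,1\},\{0,1,2\})$. Those instances therefore lie on the polynomial side, where they are in fact bipartite degree-bounded matching problems. Benchmarks meant to exhibit the hardness of splitting need to restrict or penalize the appearance of objects.

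Several questions remain. Our hardness proof uses finite degree sets, and infinite sets can add tractable cases when weights are nonnegative. We have not classified models that attach a separate cost to each degree pair. Finally, our algorithm is polynomial but makes many calls to a general factor solver, and we have not implemented it. It would be interesting to know whether the argument of Lemma 5 extends to weighted problems with arbitrary delta-matroid constraints of bounded size.

## References

Gérard Cornuéjols. General factors of graphs. *Journal of Combinatorial Theory, Series B*, 45(2):185–198, 1988.

Szymon Dudycz and Katarzyna Paluch. Optimal general matchings. In *Graph-Theoretic Concepts in Computer Science (WG)*, 2018. Full version: arXiv:1706.07418.

Jack Edmonds. Maximum matching and a polyhedron with 0,1-vertices. *Journal of Research of the National Bureau of Standards*, 69B:125–130, 1965.

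Tomás Feder. Fanout limitations on constraint systems. *Theoretical Computer Science*, 255:281–293, 2001.

Viggo Kann. Maximum bounded 3-dimensional matching is MAX SNP-complete. *Information Processing Letters*, 37(1):27–35, 1991.

Alexandr Kazda, Vladimir Kolmogorov, and Michal Rolínek. Even delta-matroids and the complexity of planar Boolean CSPs. *ACM Transactions on Algorithms*, 15(2), 2019.

Yusuke Kobayashi. Optimal general factor problem and jump system intersection. In *Integer Programming and Combinatorial Optimization (IPCO)*, 2023. arXiv:2209.00779.

Klas E. G. Magnusson, Joakim Jaldén, Penney M. Gilbert, and Helen M. Blau. Global linking of cell tracks using the Viterbi algorithm. *IEEE Transactions on Medical Imaging*, 34(4):911–929, 2015.

Mihaela Mihaylova, Jelle Piepenbrock, and Johannes Textor. Globally optimal multi-object tracking with splitting and merging. In *Uncertainty in Artificial Intelligence (UAI)*, PMLR 337:4514–4527, 2026.

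László Lovász. The factorization of graphs II. *Acta Mathematica Academiae Scientiarum Hungaricae*, 23:223–246, 1972.

Congchao Wang, Yizhi Wang, Yinxue Wang, Chiung-Ting Wu, and Guoqiang Yu. muSSP: Efficient min-cost flow algorithm for multi-object tracking. In *NeurIPS*, 2019.

*Strongly polynomial combinatorial reductions for weighted general factors and valuated jump system intersection.* Preprint, arXiv:2612.45404.

## A PROOF OF LEMMA 1

**(i)** We first show that the indicator of a delta-matroid is short. Let $X,Y$ be the only minimizers of $\ell$. Among the coordinates where they differ, choose $e$ with $|\ell_e|$ largest. Name them so that toggling $e$ in $X$ changes $\ell$ by $-|\ell_e|$. The exchange property gives a member at distance 1 or 2 from $X$ that is no worse than $X$. It must be $Y$.

It remains to check the exchange property. In the first set, toggle a coordinate of $X$ towards $Y$, and suppose that the number of ones leaves $K$. If it lands between two elements of $K$, another differing coordinate exists, and any such coordinate repairs it. If it lands above or below all of $K$, some differing coordinate moves it back.

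In the second set, a count outside $A$ and below $d$ is repaired in the same way. The only other violation is count $d$ with $\zeta=0$. If the target has count $d$, it has $\zeta=1$, and we toggle $\zeta$. Otherwise we turn off a coordinate that is off in the target, which gives count $d-1\in A$.

**(ii)** Adding a linear function and negating a coordinate are immediate. A coordinate can be fixed by giving it a large coefficient. The minimizers of a sum over disjoint coordinates form a product, so if there are exactly two, they differ within one summand.

For gluing, let $X,Y$ be the only minimizers of $\psi+\ell$. Let $M_{ab}$ be the set of finite minimizers of $\phi(\cdot,a,b)+\ell$. If $M_{00}$ or $M_{11}$ equals $\{X,Y\}$, we are done by fixing coordinates. Otherwise we may assume $M_{00}=\{X\}$ and $M_{11}=\{Y\}$.

If $M_{10}$ and $M_{01}$ are both empty, then $(X,0,0)$ and $(Y,1,1)$ are the only minimizers of $\phi+\ell$. They differ in at least three coordinates, which is impossible.

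So assume by symmetry that $M_{10}$ is nonempty. Perturb $\ell$ slightly so that $M_{10}=\{Z\}$, keeping $M_{00}$ and $M_{11}$ unchanged. Fix $b=0$, and choose the coefficient of $a$ so that $(X,0,0)$ and $(Z,1,0)$ tie. By shortness, $X$ and $Z$ differ in at most one coordinate. Fixing $a=1$ gives the same for $Z$ and $Y$. Hence $X$ and $Y$ differ in at most two coordinates. □

## B PROOF OF PROPOSITION 1

A set without long gaps splits into maximal *parity intervals* $\{a,a+2,\dots,b\}$ of successive elements. We use the optimality criterion behind Theorem 1 [Dudycz and Paluch, 2018; Kobayashi, 2023]. If a factor is not optimal, then there is a better factor in which all but at most two nodes keep their degree in the same parity interval.

Suppose that a gadget exists, with incoming edge $e$ and outgoing edges $f_1,f_2,f_3$. Fix a solution $x_0$ of the gadget with pattern $(e;f_1,f_2,f_3)=(1;1,0,0)$. We connect three copies in a ring in two ways, each time starting from $x_0$ in all copies.

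First, fix $e=f_1=1$, identify $f_2$ of each copy with $f_3$ of the next, and reward these edges. Every better factor has pattern $(1;1,1,1)$ in all copies. By the criterion, some copy realizes this pattern within the parity intervals of $x_0$.

Second, fix $f_2=f_3=0$, identify $f_1$ of each copy with $e$ of the next, and penalize these edges. Since $e\le f_1$ in each copy, every better factor has pattern $(0;0,0,0)$ in all copies. So this pattern is also realized within the parity intervals of $x_0$.

Now restrict the gadget to these intervals. The indicator of its patterns is short by Lemma 1. All its patterns have an even number of ones, so their degree pairs lie in $\{(0,0),(1,1),(1,3)\}$. The two patterns found above are then the only minimizers of $3e-f_1-f_2-f_3$. They differ in four coordinates, a contradiction. □
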